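# Learning the Best Sampler at the Cost of Using It: Instance-Optimal Bandit Sampling from Convex to Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bandit sampling aims to accelerate training by learning which samples matter while reading only one at a time. Its usual guarantees concern the variance along the optimizer's own path. They do not say how fast the best sampler would have trained, or whether that speed is attainable. We answer both questions for linear and kernel models trained by dual coordinate steps. First, every positive definite regularized Gram matrix has a number $\Lambda$ such that one fixed distribution halves the error in $O(\Lambda)$ steps. On suitable labels every sampler, even a clairvoyant one, needs $\Lambda/(4\pi)$ steps. Second, a near-optimal distribution can be learned with $\tilde O(\Lambda)$ sample accesses, and the analogous statement holds with momentum. Third, for smooth strongly convex losses and data of any shape, the best *pair* of a sampling distribution and per-coordinate step sizes can be learned within a constant factor, at polylogarithmically many times the cost of training with that pair.**

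***Index Terms*—Bandit Sampling, Convex Optimization, Diagonal Preconditioning, Instance Optimality.**

## I. Introduction

Training on a large dataset is expensive, and two remedies are in wide use. Adaptive optimizers give each coordinate its own step size. Adaptive samplers give each sample its own probability. Zhou *et al.* [1], following [2], combine the two by attaching a bandit sampler to AdaBelief and SAdam. They use a bandit because the ideal distribution requires reading every sample at every step. They close by asking for a general theory of how such sampling benefits training.

Analyses of this kind [1]–[4] compare the sampler with the best distribution *for the gradients that actually occurred*. A different sampler would have produced different iterates, so three questions remain. How fast can any sampler train on a given dataset? Can that speed be reached by reading one sample at a time? Can the step sizes be learned as well, although the best step sizes and the best sampler depend on each other?

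These questions are difficult even for least squares. There the best fixed distribution solves a semidefinite program (SDP) [5], [6], which is often harder than the training problem, and optimizing over adaptive rules appears harder still [7].

We answer the questions for linear and kernel models. The base algorithm is stochastic dual coordinate ascent (SDCA) [8], which includes the Kaczmarz form of stochastic gradient descent. Our contributions are as follows:

- We determine the speed of the best sampler for each dataset, up to an absolute constant and for worst-case labels. The lower bound covers every sequence of samples (Theorem 1).
- We learn a sampler with this speed at polylogarithmic overhead. We also learn the best distribution for the accelerated method. The learned distribution serves all labels and all convex losses of a given smoothness (Theorem 2).
- For smooth strongly convex losses, we show that choosing the sampler and the step sizes together is a convex problem up to a constant factor. We solve it at polylogarithmic overhead (Theorem 3).
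- We exhibit doubly heavy-tailed data, as considered in [1], on which the joint choice is polynomially better than any sampler with a scalar step size (Theorem 4).

**Notations.** The samples $a_1,\dots,a_N\in\mathbb R^d$ are the rows of $A$. We write $\|x\|_M^2=x^\top Mx$, and $\preceq$ is the semidefinite order. The diagonal matrices of vectors $q,h,u$ are $Q,H,U$. Squares and exponentials of vectors are entrywise. The symbol $\tilde O$ hides powers of logarithms of its argument, the dimensions, the inverse failure probability and, in Section V, the number $\rho$.

## II. Related Work

### A. Adaptive Step Sizes

The best diagonal preconditioner can be found by semidefinite programming [9], and online learning of step sizes has been combined with variance reduction [10]. Jambulapati *et al.* [11] find a near-optimal diagonal scaling with $\tilde O(\kappa_*^{1.5})$ matrix-vector products, where $\kappa_*$ is the optimal condition number. This is the closest algorithmic result. Sampling is governed by *average* notions of conditioning, which [11] treats under a conjectured SDP subroutine. Our results need no conjecture and are measured in accesses to single samples.

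### B. Sampling Methods

Norm-based probabilities are analyzed in [12], [13] and, with momentum, in [14]. The optimal probabilities for a *known* diagonal strong convexity bound appear in [15]. The greedy Gauss–Southwell–Lipschitz rule [16] and the adaptive rules analyzed in [7], [17] use all $N$ residuals, which takes a full pass unless the Gram matrix is available. Cheaper rules [18], [19] learn from observed progress. To our knowledge, none of them is guaranteed to match the best sampler on every dataset. Table I compares the guarantees in the notation of Section III.

**TABLE I. Cost of halving the error, up to constants.**

| Sampler | Steps | Additional work |
|---|---|---|
| Norm-based [12], [13] | $\operatorname{tr}K/\lambda_{\min}(K)\ge\Lambda_1$ | one pass |
| Greedy [16] | $\Lambda_1$ | all residuals at each step |
| Best fixed [5], [6] | $\Lambda_1$ | an SDP |
| Norm-based, momentum [14] | $\sum_j\sqrt{K_{jj}/\lambda_{\min}(K)}\ge\Lambda_{1/2}$ | one pass, $\lambda_{\min}$ known |
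| **Theorem 2** | $\Lambda_1$ | $\tilde O(\Lambda_1)$ accesses, once |
| **Theorem 2, momentum** | $\Lambda_{1/2}$ | $\tilde O(\Lambda_{1/2})$ accesses, once |

Our proofs borrow several ideas. They are convexity in the logarithms of scaling factors [20], $\ell_\infty$ steps on potentials that bound their own derivatives [21], [22], the Frank–Wolfe step [23], random estimation of a diagonal [24], and dual solvers inside a proximal iteration [25].

## III. Preliminaries

### A. Training Problem

For $\lambda>0$ and convex losses $\ell_j:\mathbb R\to\mathbb R$, we minimize
$$P(x)=\sum_{j=1}^N\ell_j(a_j^\top x)+\frac\lambda2\|x\|^2. \tag{1}$$
The losses are $(1/\gamma)$-smooth, where $\gamma=0$ means that no smoothness is assumed. The dual problem is to minimize
$$F(\alpha)=\tfrac12\alpha^\top K\alpha+\sum_j\psi_j(\alpha_j),\qquad K=\lambda^{-1}AA^\top+\gamma I, \tag{2}$$
where each $\psi_j(t)=\ell_j^*(-t)-\gamma t^2/2$ is closed and convex.

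We assume $K\succ0$. This holds for **every** dataset if the losses are smooth. It holds for **every** convex loss if the samples are linearly independent, as is typical of overparameterized and kernel models.

The error is $\Delta(\alpha)=F(\alpha)-F(\alpha^*)$, where $\alpha^*$ minimizes $F$. For the model $x(\alpha)=A^\top\alpha/\lambda$ and the minimizer $x^*$ of $P$,
$$\tfrac\lambda2\|x(\alpha)-x^*\|^2\le\tfrac12\|\alpha-\alpha^*\|_K^2\le\Delta(\alpha). \tag{3}$$

A *sample access* reads one $a_j$ and performs a constant number of vector operations with it. An SDCA step minimizes $F$ over one coordinate and takes one access. Our algorithms store $O(N+d)$ numbers besides the data. Unlike the sampler of [1], they also run training steps on synthetic labels. All such accesses are counted.

### B. Training with a Given Distribution

Let $\nu=1$ refer to SDCA and $\nu=1/2$ to its accelerated version. Define
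$$\Lambda_\nu(K)=\min\Big\{\sum_j(q_jK_{jj})^\nu:\ q>0,\ Q^{-1}\preceq K\Big\}. \tag{4}$$
Every feasible $q$ has $q_jK_{jj}\ge1$. Hence $N\le\Lambda_{1/2}\le\sqrt{N\Lambda_1}\le\Lambda_1$. The next lemma is essentially known [15], [26].

**Lemma 1:** Let $F$ have the form (2) for a matrix $K\succeq Q^{-1}$. Put $c=\sum_j(q_jK_{jj})^\nu$ and sample with $p_j=(q_jK_{jj})^\nu/c$.

1. For $\nu=1$, each SDCA step multiplies $\mathbb E\Delta$ by at most $1-1/c$.
2. For $\nu=1/2$, each run of $\lceil4c\rceil+1$ steps of the accelerated proximal coordinate method ALPHA [26] at least halves $\mathbb E\Delta$.

*Proof.* Let $z=\alpha^*-\alpha$. For $\nu=1$, put $t_j=1/(q_jK_{jj})\le1$. Exact minimization is at least as good as adding $t_jz_j$ to $\alpha_j$. By convexity of $\psi_j$, it changes $F$ by at most
$$t_j\big[(K\alpha)_jz_j+\psi_j(\alpha_j^*)-\psi_j(\alpha_j)+z_j^2/(2q_j)\big].$$
Since $p_jt_j=1/c$ and $Q^{-1}\preceq K$, the expected change is at most $-\Delta(\alpha)/c$.

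For $\nu=1/2$, the accelerated bound of [26] for sampling one coordinate at a time implies that, after $k\ge2$ steps from $\alpha$,
$$\mathbb E\Delta\le\frac4{(k-1)^2}\Big(\frac{\Delta(\alpha)}{\min_jp_j^2}+\frac12\sum_j\frac{K_{jj}z_j^2}{p_j^2}\Big).$$
Here $p_j\ge1/c$ and $K_{jj}/p_j^2=c^2/q_j$. By (3), the right side is at most $8c^2\Delta(\alpha)/(k-1)^2$. ■

Thus $\Lambda_\nu$ is the best guarantee that Lemma 1 gives for any distribution. In particular, $1/\Lambda_1$ is the optimal value of the SDP in [5], [6].

## IV. Bandit Sampling for Convex Losses

We first show that no sampler improves on $\Lambda_1$ by more than a constant. We then learn a distribution that attains it.

**Theorem 1:** For every $A,\lambda,\gamma$ with $K\succ0$, there are labels $b_j=\pm\sqrt{K_{jj}}$ with the following property. Use the losses $(t-b_j)^2/(2\gamma)$ if $\gamma>0$, and sufficiently large multiples of $|t-b_j|$ if $\gamma=0$. Start SDCA at $\alpha_0=0$. Then for **every** sequence of samples $j_1,\dots,j_T$,
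$$\Delta(\alpha_T)\ge\Big(1-\frac{2\pi T}{\Lambda_1(K)}\Big)\Delta(\alpha_0). \tag{5}$$
The bound remains true if each step is damped by an arbitrary factor in $[0,1]$.

*Proof.* Let $K_0$ be the diagonal part of $K$ and $W=K_0^{1/2}K^{-1}K_0^{1/2}$. The constraint in (4) says $K_0Q\succeq W$. By SDP duality,
$$\Lambda_1=\max\{\operatorname{tr}(WX):X\succeq0,\ X_{jj}=1\text{ for all }j\}.$$
The $\pi/2$ theorem [27] states that, for $W\succeq0$, this maximum is at most $\frac\pi2\kappa$, where $\kappa=\max_{s\in\{\pm1\}^N}s^\top Ws$. Take a maximizing $s$ and put $b=K_0^{1/2}s$.

If $\gamma>0$, then $F(\alpha)=\frac12\alpha^\top K\alpha-b^\top\alpha$. If $\gamma=0$, the same formula holds on a box. We choose the multiple so that this box contains the bounded set where the quadratic is nonpositive, and then the box never affects a step. In both cases $\Delta(0)=\kappa/2$.

Suppose step $t$ changes its coordinate by $\delta_t$. It decreases $F$ by at least $K_{j_tj_t}\delta_t^2/2$. The total decrease $V=-F(\alpha_T)$ therefore satisfies
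$$V\le b^\top\alpha_T\le\sum_{t=1}^T\sqrt{K_{j_tj_t}}\,|\delta_t|\le\sqrt{2TV}.$$
Hence $V\le2T$ and $\Delta(\alpha_T)\ge(1-4T/\kappa)\Delta(0)$. Finally, $\kappa\ge2\Lambda_1/\pi$. ■

Learning the distribution looks circular. To improve a poor distribution, one would like to find its slowest direction, but finding that direction is as slow as training. We avoid this with a potential that grows only logarithmically at small eigenvalues. Its gradient can be computed from regularized problems on which the *current* distribution is already fast.

We state the method in a form that also serves Section V. Let $S$ be a symmetric $n\times n$ matrix, and let $J$ be a diagonal sign matrix with $JS+SJ\succeq0$. Put
$$B(u)=e^{U/2}Se^{U/2},\qquad c(u)=\sum_{j=1}^N\pi_j(u)^\nu, \tag{6}$$
where each $\pi_j$ is a nonzero nonnegative combination of terms $e^{u_a}$ and $e^{u_a+u_b}$. Call $u$ *feasible* if all singular values of $B(u)$ are at least $1$. We seek a feasible point of small cost $c(u)$.

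A *probe* at $u$ is an approximation $\tilde y$ of
$$y=\big(2(I+B(u)^2)^{-1}\big)^m\xi,\qquad \xi\sim\mathcal N(0,I),$$
with $\mathbb E\|\tilde y-y\|^2\le16^{-m}$. It records which parts of a random signal survive repeated regularized fitting. Below, $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1** The distribution update strategy
>
> **Input:** a box $u_0+[0,R]^n$ with $R\ge1$, a budget $\Gamma\ge N$, and $\theta,\delta\in(0,1/2]$.
>
> **Initialize:** $m=\lceil C_0\theta^{-1}\log\frac{nR}{\theta\delta}\rceil$, $\eta=\frac1{160m^2R^2}$, $n_p=\lceil512m^2R^2\rceil$, $T=\lceil4m/\eta\rceil$.
>
> **for** $t=0,\dots,T-1$ **do**
> 1. If $c(u_t)>e\Gamma$, stop and report failure.
> 2. Let $\bar y$ be the average of $\tilde y^2$ over $n_p$ independent probes at $u_t$.
> 3. Set $\hat g=\nabla[(c/\Gamma)^{2m}](u_t)-\bar y$.
> 4. Set $v_j=u_{0,j}+R$ if $\hat g_j<0$, and $v_j=u_{0,j}$ otherwise.
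> 5. Set $u_{t+1}=(1-\eta)u_t+\eta v$.
>
> **Return** $u_T+\theta\mathbf 1$ if $c(u_T)\le e^\theta\Gamma$ and a fresh probe at $u_T$ then has norm at most $e^{m\theta/4}$. Otherwise report failure.

When $S=K$, the rule raises the weight of a sample if its share of the surviving signal is large compared with its current probability.

**Lemma 2:** Suppose $c$ and $\nabla c$ can be evaluated with $O(N)$ accesses. Suppose also that, for every $u$, $v$ and $\zeta\in(0,1/2)$, a random $z$ with
$$\mathbb E\|z-(J+B(u))^{-1}v\|^2\le\zeta^2\|v\|^2 \tag{7}$$
can be computed with $O\big((N+c(u))\log\frac{N+c(u)}\zeta\big)$ accesses. Then Algorithm 1 uses $\Gamma\cdot\operatorname{poly}(R,1/\theta,\log(n\Gamma/\delta))$ accesses, and any point it returns has cost at most $e^{3\theta}\Gamma$. Moreover:

1. It returns an infeasible point with probability at most $\delta$.
2. If the box contains a feasible point of cost at most $\Gamma$, it reports failure with probability at most $\delta$.

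The proof is in Appendix A. To remove the need for a known budget, run Algorithm 1 with $\Gamma_l=Ne^{l\theta}$ and $\delta_l=\delta/(4(l+1)^2)$ for $l=0,1,\dots$ until it returns a point. We call this the *budget search*.

**Corollary 1:** Let $c^*\ge N$. Suppose that, for every budget $\Gamma\ge c^*$, the box contains a feasible point of cost at most $c^*$. With probability at least $1-\delta$, the search stops at a budget at most $e^\theta c^*$ and returns a feasible point of cost at most $e^{4\theta}c^*$.

*Proof.* Apply part 1 of Lemma 2 to every run and part 2 to the first run with $\Gamma_l\ge c^*$. The exceptional probabilities sum to less than $\delta$. ■

**Theorem 2:** Let $K\succ0$ and $\nu\in\{1,1/2\}$, and fix $\theta\in(0,1/2]$. There is an algorithm that uses no labels and no spectral information and, with probability at least $1-\delta$, stops after $\tilde O(\Lambda_\nu(K))$ accesses with weights $q$ satisfying
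$$Q^{-1}\preceq K,\qquad \sum_j(q_jK_{jj})^\nu\le e^{4\theta}\Lambda_\nu(K).$$
On this event, for all convex $(1/\gamma)$-smooth losses and every start of finite error, the expected error is reduced by a factor $\varepsilon$ with a total of
$$\tilde O(\Lambda_\nu)+O\big(\Lambda_\nu\log(1/\varepsilon)\big)\quad\text{accesses}. \tag{8}$$

*Proof.* Run the budget search with
$$S=K,\quad J=I,\quad \pi_j(u)=e^{u_j}K_{jj},\quad u_{0,j}=-\log K_{jj},\quad R=1+2\log\Gamma.$$
For $q=e^u$, feasibility means $Q^{-1}\preceq K$. If $\Gamma\ge\Lambda_\nu$, a minimizer of (4) has $1\le q_jK_{jj}\le\Gamma^2$, so it lies in the box.

It remains to provide (7). The matrix $K'=I+B(u)$ is a diagonal matrix plus the Gram matrix of rescaled samples, so a coordinate step for $K'$ takes one access. Since $K'\succeq I$, Lemma 1 applies to $\frac12z^\top K'z-v^\top z$ with unit weights and
$$\sum_j(K'_{jj})^\nu\le N+c(u).$$
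Start from $z=0$. The minimizer $z^*$ satisfies $\|z^*\|_{K'}\le\|v\|$ and $\|z-z^*\|\le\|z-z^*\|_{K'}$. Hence $O((N+c(u))\log(1/\zeta))$ accesses give (7).

Corollary 1 yields $q$, and Lemma 1 yields (8). ■

For $\nu=1$, Theorems 1 and 2 match up to logarithms for each $K$ separately. Thus reading one sample at a time is nearly as fast as planning the entire run with full knowledge. Lemma 1 also holds when each $\alpha_j$ is a vector, so Theorem 2 covers regularized softmax regression.

The gain over standard sampling can be a factor of order $N$. Let $K$ be the identity except that $K_{12}=K_{21}=1-1/N$. The weights $(N,N,1,\dots,1)$ show $\Lambda_1\le3N$. Norm-based sampling is uniform here, and it contracts the mean error along $e_1-e_2$ only by a factor $1-N^{-2}$ per step.

## V. Bandit Sampling for Strongly Convex Losses

We now learn per-coordinate step sizes together with the sampler. Assume that each $\ell_j$ is $1$-strongly convex and $\beta$-smooth. Ridge regression is the case $\beta=1$. No condition is placed on the shape or rank of $A$. Put
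$$M=A^\top A+\lambda I,\qquad \rho=1+\|A\|_F^2/\lambda.$$
For a diagonal matrix $D$ with $0\prec D\preceq I/\lambda$, define
$$M_D=A^\top A+D^{-1},\qquad K_D=I+ADA^\top,\qquad \tau(D)=\lambda_{\max}(M^{-1}M_D)\ge1.$$

> **Algorithm 2** Training with step sizes $D$ and sample weights $q$
>
> **Input:** a start $x$, a matrix $D$, and weights with $Q^{-1}\preceq K_D$.
>
> **repeat**
> 1. Compute $r=-\nabla P(x)/\beta$ in one pass.
> 2. From $\alpha=0$, apply Lemma 1 to $\frac12\alpha^\top K_D\alpha-\alpha^\top ADr$ for enough steps to reduce the expected error by a factor $1/(2\rho^2)$.
> 3. Set $x\leftarrow x+D(r-A^\top\alpha)$.

A step on sample $j$ moves the model along $Da_j$, so $D$ plays the role of the step sizes in Adam. For ridge regression, the outer loop is a proximal point iteration as in [25], with a diagonal proximal term. It needs about $\tau(D)$ rounds per halving, or $\sqrt{\tau(D)}$ with momentum. The best joint guarantee is therefore
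$$\Theta_\nu=\min_D\ \tau(D)^\nu\,\Lambda_\nu(K_D). \tag{9}$$
The choice $D=I/\lambda$ recovers Section IV for ridge regression.

For square invertible $A$, this benchmark also competes with clairvoyant sampling under any fixed diagonal step sizes $D_0$. By Theorem 1, solving $Ax=b$ by projections along the vectors $D_0a_j$ can require $\Lambda_1(AD_0A^\top)/(4\pi)$ steps. Take a multiple $D$ of $D_0$ with $D^{-1}\preceq A^\top A$. Then $\tau(D)\le2$ and $ADA^\top\preceq K_D\preceq2ADA^\top$. Hence $\Theta_1\le4\Lambda_1(AD_0A^\top)$ whenever $\lambda\le1/\|D\|$.

Algorithm 1 does not apply to (9) directly, because $D$ occurs inside the Gram matrix. The next lemma replaces (9) by the scaling of one indefinite matrix. Write $e^u=(h,q)\in\mathbb R^d\times\mathbb R^N$, and set
$$S=\begin{pmatrix}\lambda I&A^\top\\A&-I\end{pmatrix},\quad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\quad c(u)=\sum_j\big[q_j(1+\|a_j\|_H^2)\big]^\nu. \tag{10}$$
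Then $JS+SJ=2\operatorname{diag}(\lambda I,I)\succeq0$, and $c$ has the form (6).

**Lemma 3:**

1. If $Q^{-1}\preceq K_D$, then the scaling $(3\tau(D)D,\,3Q)$ is feasible for (10). Its cost is at most $(9\tau(D))^\nu\sum_j(q_j(K_D)_{jj})^\nu$.
2. If $(H,Q)$ is feasible for (10), then $D=(\lambda I+H^{-1})^{-1}$ satisfies $\tau(D)\le2$ and $(2Q)^{-1}\preceq K_D$.

*Proof.* Direct multiplication gives
$$S^{-1}=\begin{pmatrix}M^{-1}&M^{-1}A^\top\\AM^{-1}&-(I+AA^\top/\lambda)^{-1}\end{pmatrix}.$$
Feasibility means that $B^{-1}=\operatorname{diag}(H,Q)^{-1/2}S^{-1}\operatorname{diag}(H,Q)^{-1/2}$ has norm at most $1$.

For part 1, first take $H=\tau(D)D$. Then $H^{-1}\preceq M$ and $Q^{-1}\preceq I+AA^\top/\lambda$, so both diagonal blocks of $B^{-1}$ have norm at most $1$.

For the off-diagonal block, take $f\in\mathbb R^d$ and put $x=M^{-1}f$ and $y=Ax$. Then $A^\top y=f-\lambda x$ and $\|y\|^2+\lambda\|x\|^2=f^\top M^{-1}f\le\|f\|_H^2$. Using $\lambda D\preceq I$ and $D\preceq H$,
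$$\|y\|_{Q^{-1}}^2\le\|y\|^2+\|f-\lambda x\|_D^2\le\|y\|^2+2\lambda\|x\|^2+2\|f\|_D^2\le4\|f\|_H^2.$$
This block has norm at most $2$, so $\|B^{-1}\|\le3$. Multiplying $H$ and $Q$ by $3$ gives feasibility, and the cost bound follows from (10).

For part 2, the first diagonal block gives $H^{-1}\preceq M$. Thus $M_D=M+H^{-1}\preceq2M$.

Given $z\in\mathbb R^N$, put $g=Q^{-1}z$ and $(x,y)=S^{-1}(0,g)$. Feasibility gives $\|x\|_{H^{-1}}^2+\|y\|_{Q^{-1}}^2\le\|g\|_Q^2$. The equations $\lambda x+A^\top y=0$ and $Ax-y=g$ give
$$\lambda\|x\|^2+\|y\|^2=-y^\top g\le\|g\|_Q^2.$$
Consequently $\|x\|_{D^{-1}}^2+\|y\|^2\le2\|g\|_Q^2$. By Cauchy–Schwarz,
$$\|z\|_{Q^{-1}}^2=z^\top(Ax-y)\le\sqrt2\,\|z\|_{K_D}\|z\|_{Q^{-1}}.$$
Hence $Q^{-1}\preceq2K_D$. ■

**Theorem 3:** For every $A$, every $\lambda>0$ and $\nu\in\{1,1/2\}$, there is an algorithm that does not know $\Theta_\nu$ and, with probability at least $1-\delta$, stops after $\tilde O(\Theta_\nu)$ accesses with $D$ and $q$ satisfying
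$$\tau(D)\le2,\qquad Q^{-1}\preceq K_D,\qquad \tau(D)^\nu\sum_j\big(q_j(K_D)_{jj}\big)^\nu\le40\,\Theta_\nu.$$
With this pair, Algorithm 2 reduces $\mathbb E[P(x)-P(x^*)]$ by a factor $\varepsilon\le1/2$ using $O\big(\beta\,\Theta_\nu\log(2\rho)\log(1/\varepsilon)\big)$ accesses.

The proof is in Appendix B. Apart from $\Theta_\nu$ itself, the scales of the samples and features enter only through $\log\rho$. The following family has the doubly heavy-tailed profile $a_{ji}^2\propto i^{-g}j^{-g}$ used in [1].

**Theorem 4:** Fix $g\ge2$ and let $N=d$ be a power of two. Let $\Omega$ be orthogonal with entries $\pm N^{-1/2}$, and put $\Xi=\operatorname{diag}(j^{-g/2})$, $A=\Xi\Omega\Xi$ and $\lambda=N^{-2g}$. Then $\Theta_1\le2N$, whereas every scalar choice $D=tI$ has
$$\tau(D)\Lambda_1(K_D)\ge\frac{N^g}{2g+2}.$$

The proof is in Appendix C. On this family, Theorem 3 solves ridge regression with $\tilde O(N\log(1/\varepsilon))$ accesses without being told the structure.

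## VI. Conclusion and Future Work

For dual coordinate training, the best sampler on a given dataset has an explicit speed, and that speed can be reached at polylogarithmic overhead by reading one sample at a time. For smooth strongly convex losses, the step sizes can be learned along with the sampler.

The results have limits. They concern linear and kernel models, not the AdaBelief or SAdam recursions or deep networks. The lower bound concerns the dual error of methods without momentum. With momentum, and for general matrices in Section V, optimality is relative to the benchmarks (4) and (9). The logarithmic powers are large, and we report no experiments. The main case left open is a singular $K$, which includes the optimal Kaczmarz probabilities for overdetermined systems.

## Appendix

### A. Proof of Lemma 2

*Step 1: computing a probe.* Write $B=B(u)$ and $\Sigma=JB+BJ\succeq0$. Since $(J+B)^2=I+B^2+\Sigma\succeq I$, the matrix $G=(J+B)^{-1}$ exists and has norm at most $1$. Also $G^{-2}-2\Sigma=(J-B)^2\succeq0$. Thus $X=G\Sigma G$ satisfies $0\preceq X\preceq I/2$, and
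$$X=GJ+JG-2G^2,\qquad (I+B^2)^{-1}=\sum_{k\ge0}GX^kG. \tag{11}$$

Say that a procedure applies a matrix with error $\zeta$ if its root mean square error on every input $v$ is at most $\zeta\|v\|$. Errors add under sums. For matrices of norm at most $1$, composing procedures with errors $\zeta_1,\zeta_2$ gives error at most $(1+\zeta_1)(1+\zeta_2)-1$.

Truncate (11) after $L$ terms and use (7) for each $G$. For sufficiently small $\zeta$ and large $L$, this applies $(I+B^2)^{-m}$ with error $O(m(L^2\zeta+2^{-L}))$ in $O(mL)$ solves. We have $\mathbb E\|\xi\|^2=n\le2^m$, so $L=O(m)$ and $\zeta=2^{-O(m)}$ suffice for a probe.

Probes are computed only where $c(u)\le e\Gamma$, which gives the access bound. The bound on the returned cost follows from $c(u+\theta\mathbf1)\le e^{2\theta}c(u)$.

*Step 2: part 1.* Define
$$\chi(s)=\Big(\frac2{1+s^2}\Big)^{2m}.$$
The exact vector $y$ is Gaussian with covariance $\chi(B)$. If $u_T+\theta\mathbf1$ is infeasible, then $B(u_T)$ has an eigenvalue $s$ with $|s|<e^{-\theta}$. Since $2/(1+e^{-2\theta})=e^\theta/\cosh\theta\ge e^{\theta/2}$, we get $\chi(s)\ge e^{m\theta}$.

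Hence $\|y\|\ge e^{m\theta/2}|\xi'|$ for a standard normal $\xi'$. Acceptance requires $\|\tilde y-y\|>1$ or $|\xi'|\le2e^{-m\theta/4}$. These events have total probability at most $16^{-m}+2e^{-m\theta/4}\le\delta$.

*Step 3: a convex potential.* Now assume that the box contains a feasible $u^*$ with $c(u^*)\le\Gamma$. In particular, $S$ is invertible. Define
$$\phi(s)=\int_{|s|}^\infty\frac{\chi(t)}t\,dt,\qquad \Phi(u)=\operatorname{tr}\phi(B(u)),\qquad \Psi=\Phi+(c/\Gamma)^{2m}.$$
We claim that the derivatives along any direction $w$ with $\|w\|_\infty\le1$ satisfy
$$|\Psi'|\le4m\Psi,\qquad 0\le\Psi''\le40m^2\Psi. \tag{12}$$

We have $|s\chi'(s)|\le4m\chi(s)$. Therefore $\chi(b)\ge\chi(a)|a/b|^{4m}$ for $0<|a|\le|b|$. Integrating this inequality gives $\chi\le4m\phi$.

Let $Z=\operatorname{diag}(w)$. Then $B'=(ZB+BZ)/2$. Since $s\phi'(s)=-\chi(s)$,
$$\Phi'=-\operatorname{tr}(Z\chi(B)),\qquad\text{so}\qquad \partial_j\Phi=-\chi(B)_{jj}=-\mathbb Ey_j^2. \tag{13}$$
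In particular, $|\Phi'|\le\operatorname{tr}\chi(B)\le4m\Phi$.

Write $Z$ in an orthonormal eigenbasis of $B$, with eigenvalues $s_k$. The Daleckii–Krein formula [28, Theorem V.3.3] says that the derivative of $\chi(B)$ multiplies the $(k,l)$ entry of $B'$ by the divided difference of $\chi$ at $s_k,s_l$. Thus
$$\Phi''=\sum_{k,l}Z_{kl}^2\,\omega(s_k,s_l),\qquad \omega(a,b)=-\frac{a+b}2\cdot\frac{\chi(a)-\chi(b)}{a-b},$$
with $\omega(a,a)=-a\chi'(a)$. The ratio $(a+b)/(a-b)$ has the sign of $a^2-b^2$, and $\chi$ decreases in $s^2$. Hence $\omega\ge0$.

For $|a|<|b|$,
$$\omega(a,b)\le\Big(\frac12+\frac{|a|}{|b|-|a|}\Big)\chi(a)\min\Big\{1,\ 4m\frac{|b|-|a|}{|a|}\Big\}\le5m\chi(a).$$
The final bound also holds for $|a|=|b|$. Consequently
$$\Phi''\le5m\sum_{k,l}Z_{kl}^2\big(\chi(s_k)+\chi(s_l)\big)=10m\operatorname{tr}(Z^2\chi(B))\le40m^2\Phi.$$

For the cost term, the first two derivatives of $\log\pi_j$ are the mean $\mu_j$ and variance $\sigma_j^2$ of a random variable in $[-2,2]$. Draw $j$ with probability $\pi_j^\nu/c$. Then
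$$(\log c)'=\nu\,\mathbb E\mu_j\in[-2,2],\qquad (\log c)''=\nu\,\mathbb E\sigma_j^2+\nu^2\operatorname{Var}\mu_j\in[0,4].$$
So $\Pi=(c/\Gamma)^{2m}$ has $|\Pi'|\le4m\Pi$ and $0\le\Pi''\le(16m^2+8m)\Pi$. This proves (12).

*Step 4: descent.* Consider the process that ignores the stopping test in line 1. Under exact probes, (13) shows that coordinate $j$ of $\hat g$ is unbiased with standard deviation $\sqrt{2/n_p}\,\chi(B)_{jj}$. By Cauchy–Schwarz, inexact probes add at most $4^{-m}(2^{m+1}\sqrt n+1)\le1/(4R)$ to the expected $\ell_1$ error. Conditionally on $u_t$, therefore,
$$\mathbb E\|\hat g-\nabla\Psi(u_t)\|_1\le\frac{\Psi(u_t)+1}{4R}. \tag{14}$$

The point $v$ minimizes $\langle\hat g,\cdot\rangle$ over the box. By convexity of $\Psi$,
$$\langle\nabla\Psi(u_t),v-u_t\rangle\le\Psi(u^*)-\Psi(u_t)+R\|\hat g-\nabla\Psi(u_t)\|_1.$$
By (12), $\Psi\le2\Psi(u_t)$ on the segment from $u_t$ to $u_{t+1}$. The Taylor remainder is thus at most $40m^2R^2\eta^2\Psi(u_t)=\eta\Psi(u_t)/4$. Together with (14), this gives
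$$\mathbb E[\Psi(u_{t+1})\mid u_t]\le(1-\eta/2)\Psi(u_t)+\eta\big(\Psi(u^*)+\tfrac14\big).$$

Since $\chi(t)\le t^{-2m}$ for $t>0$, we have $\phi(1)\le1/2$. Hence $\Psi(u^*)+1/4\le2n$. All singular values of $B(u_0)$ are at least $e^{-R}$, and $c(u_0)\le c(u^*)\le\Gamma$. Hence $\Psi(u_0)\le3nR4^m$. It follows that
$$\mathbb E\Psi(u_t)\le3nR4^me^{-\eta t/2}+4n,\qquad \mathbb E\Psi(u_T)\le5n.$$

*Step 5: part 2.* Markov's inequality bounds the three ways to report failure.

- Some $t<T$ has $c(u_t)>e\Gamma$ with probability at most $7TnR4^me^{-2m}\le7TnRe^{-m/2}$.
- The event $c(u_T)>e^\theta\Gamma$ has probability at most $5ne^{-2m\theta}$.
- The last probe has $\mathbb E\|\tilde y\|^2\le8m\,\mathbb E\Psi(u_T)+2\le42mn$. It is rejected with probability at most $42mne^{-m\theta/2}$.

Since $T=O(m^3R^2)$, the sum is at most $\delta$ when $C_0$ is large enough. ■

### B. Proof of Theorem 3

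*The box.* The pair $D=I/\lambda$, $q=\mathbf1$ shows $N\le\Theta_\nu\le N\rho^\nu$. Any pair $(D,q)$ in (9) and (4) with value at most $N\rho^\nu$ has $\tau(D)\le\rho$ and $1/\rho\le q_j\le N^2\rho$. Since $(\tau(D)D)^{-1}\preceq M\preceq\lambda\rho I$, it also has $1/\rho\le\lambda\tau(D)D_{ii}\le\rho$. The minimum in (9) is therefore attained.

By part 1 of Lemma 3, problem (10) has a feasible point of cost at most $9^\nu\Theta_\nu$ in the box
$$\lambda h_i,\ q_j\in[1/\rho,\ 3N^2\rho].$$
In logarithmic coordinates, this box has side $R=\log(3N^2\rho^2)$.

*The solver.* Put $C=Q^{1/2}AH^{1/2}$ and $E=(I+\lambda H)^{-1}$. The system $(J+B)(x,y)=v$, with $v=(f,g)$, is equivalent to
$$(I+Q+CEC^\top)y=CEf-g,\qquad x=E(f-C^\top y).$$
The matrix on the left dominates $I$, and its $j$th diagonal entry is at most $1+q_j(1+\|a_j\|_H^2)$. Lemma 1 with unit weights therefore halves the expected error in $O(N+c(u))$ accesses.

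The right side has norm at most $(1+\|C\|)\|v\|$. Recovering $x$ multiplies the error by at most $1+\|C\|$. As $\|C\|^2\le c(u)^{1/\nu}$, this gives (7) at the required cost. One pass computes $c$ and $\nabla c$.

*The pair.* Apply Corollary 1 with $c^*=9^\nu\Theta_\nu$ and $\theta=1/40$. From its output $(H,Q)$, return $D=(\lambda I+H^{-1})^{-1}$ and the weights $2q$. By part 2 of Lemma 3 and $D\preceq H$, this pair satisfies both constraints and has value at most $36^\nu e^{1/10}\Theta_\nu\le40\Theta_\nu$.

*Training.* In one round of Algorithm 2, let $s=D(r-A^\top\alpha)$ and $s^*=M_D^{-1}r$. The inner minimizer is $\alpha^*=As^*$, and $s-s^*=-DA^\top(\alpha-\alpha^*)$. Since $I\preceq K_D\preceq\rho I$,
$$\|s-s^*\|_{M_D}^2=\|\alpha-\alpha^*\|_{K_D^2-K_D}^2\le\rho\|\alpha-\alpha^*\|_{K_D}^2,\qquad \|\alpha^*\|_{K_D}^2\le\rho\|s^*\|_{M_D}^2.$$
Thus $\mathbb E\|s-s^*\|_{M_D}^2\le\frac12\|s^*\|_{M_D}^2$. Smoothness gives
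$$P(x+s)\le P(x)+\tfrac\beta2\big(\|s-s^*\|_{M_D}^2-\|s^*\|_{M_D}^2\big).$$
The function $P$ is $1$-strongly convex in $\|\cdot\|_M$, and $M_D\preceq2M$. The expected decrease is therefore at least
$$\frac1{4\beta}\|\nabla P(x)\|_{M_D^{-1}}^2\ge\frac{P(x)-P(x^*)}{4\beta}.$$
Each round takes $O(\Theta_\nu\log(2\rho))$ accesses. ■

### C. Proof of Theorem 4

Take $D=N^g\Xi^{-2}\preceq I/\lambda$. Then $A^\top A\succeq N^{-g}\Xi^2=D^{-1}$, so $\tau(D)\le2$. The matrix $K_D=I+N^g\Xi^2$ is diagonal, so $\Lambda_1(K_D)=N$.

Now take $D=tI$, and let $\sigma=\lambda_{\min}(AA^\top)\ge\lambda$. Then
$$\tau(D)\ge\frac{\sigma+1/t}{2\sigma},\qquad tAA^\top\preceq K_D\preceq(t+1/\sigma)AA^\top.$$
Every feasible $q$ in (4) has $q_j\ge(K_D^{-1})_{jj}$. Moreover,
$$(AA^\top)_{jj}\big((AA^\top)^{-1}\big)_{jj}=\frac1{N^2}\sum_ii^{-g}\sum_ii^g\ge\frac{N^{g-1}}{g+1}.$$
Hence $\Lambda_1(K_D)\ge\frac\sigma{\sigma+1/t}\cdot\frac{N^g}{g+1}$. Multiplying by the bound on $\tau(D)$ proves the claim. ■
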